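# A note on clustered covering up to a minor-closed class

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study a relaxation of the Clustered Set Covering Problem in which the elements are the $n$ edges of a graph and the uncovered edges may form any graph of a fixed class $\mathcal G$. We consider every proper class $\mathcal G$ closed under minors and disjoint unions. When each set is a single edge, we prove a trichotomy: the problem is approximable within a constant; or its best ratio is $\Theta(\log n)$ unless $\mathbf P=\mathbf{NP}$; or it is not approximable within $2^{\log^{1-\epsilon}n}$ unless $\mathbf{NP}$ has quasi-polynomial algorithms. Three explicit closure properties of $\mathcal G$ decide which case holds. In the first two cases, ratio $O(\log n)$ is achieved for arbitrary sets.

**Key-words:** Set Covering, Fixed Costs, Labeled Optimization, Graph Minors, Approximation.

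## 1 Problem statement

An instance of the Clustered Set Covering Problem (Clustered-SCP) of Alfandari and Monnot [2] has $n$ elements and sets $S_1,\dots,S_m$ with costs $c_j$. The sets are partitioned into clusters $\mathcal F_1,\dots,\mathcal F_K$ with fixed costs $f_k$. We take all costs to be non-negative integers. A collection $\mathcal S'$ of sets has value
$$\bar c(\mathcal S')=\sum_{S_j\in\mathcal S'}c_j+\sum_{k:\,\mathcal S'\cap\mathcal F_k\ne\emptyset}f_k .$$
Alfandari and Monnot give a logarithmic approximation for the cheapest cover and single out labeled weighted Vertex Cover as a special case. They close by asking which problems keep their approximability when fixed costs are added.

Vertex Cover is the first of a family of problems, one for each minor-closed class. This suggests a concrete question: *what may be left uncovered, if Clustered-SCP is to keep a logarithmic ratio?*

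All graphs are finite and simple. Throughout, $\mathcal G$ is a fixed class that contains $K_1$, omits some graph, and is closed under minors and disjoint unions. In *Clustered $\mathcal G$-Covering*, the elements are the edges of a graph $G$ without isolated vertices. We minimize $\bar c(\mathcal S')$ subject to the uncovered edges forming a graph of $\mathcal G$, and we assume that a feasible solution exists. For a subgraph $F$ of $G$, put
$$w(F)=\sum_{k=1}^K\min\Big(y_k,\sum_{S_j\in\mathcal F_k:\ S_j\cap E(F)\neq\emptyset}x_j\Big).\tag{1}$$
The problem is then the following program, where $S_j\in\mathcal F_k$ is selected when $x_j=y_k=1$:
$$\text{Minimize}\quad \sum_k f_ky_k+\sum_j c_jx_j\tag{2}$$
$$\text{s.t.}\quad w(F)\ge1\quad\text{for all }F\subseteq G\text{ with }F\notin\mathcal G,\tag{3}$$
$$x_j,y_k\in\{0,1\}.\tag{4}$$

For the class of edgeless graphs this is Clustered-SCP. If the sets are the stars of the vertices, it is labeled weighted vertex deletion to $\mathcal G$. If the sets are the single edges, we call it *Clustered $\mathcal G$-Deletion*.

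Without clusters, unweighted vertex deletion has a randomized constant-ratio algorithm whenever $\mathcal G$ omits a planar graph [8]. With fixed costs only, deletion to forests or pseudoforests is a submodular covering problem, so it has ratio $O(\log n)$ by [15]. Labeled $s$–$t$ cut, in contrast, inherits the hardness of Label Cover [16]. Labeled deletion to disjoint unions of cliques is studied in [10]. We know of no earlier classification for minor-closed classes. Ours rests on the following notions.

**Definition 1.** *A* chain *of length $d$ has disjoint vertex sets $L_0,\dots,L_d$, called* layers, *with a* link *between any two consecutive layers. There are three kinds.*

- *In a* path, *a layer is one vertex and a link is an edge.*
- *In a* necklace $N_d$, *a layer is one vertex and a link is a triangle on the two layers and a new vertex.*
- *In a* braid, *a layer has two vertices and a link consists of the four edges between the two layers.*

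*A chain* in a graph $W$ *is such a subgraph whose vertices outside $L_0\cup L_d$ have no other edges in $W$.*

By [13], $\mathcal G$ has finitely many excluded minors, and they are connected. Hence there is a finite family of connected graphs such that a graph is outside $\mathcal G$ exactly when it contains a subdivision of one of them. We call these subdivisions *obstructions*. The original vertices of an obstruction are its *nodes*, and the subdivided edges are its *threads*. Let $r$ bound the numbers of nodes and of threads, and put $t=5(r+1)$.

**Definition 2.** *The class $\mathcal G$* splices *a kind of chain if, for every graph $W$ and every chain of that kind and of length $2t+1$ in $W$, the following holds: if deleting the edges of the middle link gives a graph of $\mathcal G$, then $W\in\mathcal G$.*

**Theorem 1.** *Exactly one of the following cases holds.*

1. *$\mathcal G$ splices all three kinds of chains. Then Clustered $\mathcal G$-Deletion is approximable within a constant.*
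2. *$\mathcal G$ splices necklaces and braids, but not paths. Then Clustered $\mathcal G$-Deletion is approximable within $O(\log n)$, and is $\mathbf{NP}$-hard to approximate within $\gamma\log n$ for some $\gamma>0$.*
3. *$\mathcal G$ fails to splice necklaces or fails to splice braids. Then Clustered $\mathcal G$-Deletion is $\mathbf{NP}$-hard to approximate within any fixed power of $\log n$. For every $\epsilon>0$, it is not approximable within $2^{\log^{1-\epsilon}n}$ unless $\mathbf{NP}\subseteq\mathbf{DTIME}(n^{\mathrm{polylog}\,n})$.*

*In cases 1 and 2, Clustered $\mathcal G$-Covering with arbitrary sets is approximable within $O(\log n)$.*

The algorithms are deterministic and polynomial. Their exponents, and all implicit constants, depend on $\mathcal G$.

## 2 Some complexity results

We first check that the exact length of a long chain is irrelevant.

**Lemma 2.** *Changing the length of a chain in a graph, among values at least $t$, does not affect membership in $\mathcal G$.*

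*Proof.* Shortening a chain gives a minor. Conversely, suppose that the graph contains an obstruction $M$ and that the chain is longer than $t$. Among $r+1$ disjoint subchains of length four, one contains no node. The edges of $M$ in this subchain form at most two disjoint paths with ends in its extreme layers. In a chain of length three, the same pairs of ends can be joined by disjoint paths with no inner vertex in the extreme layers. So the graph with one link fewer also contains an obstruction. $\square$

**Proposition 3.** *If $\mathcal G$ splices paths, then it splices necklaces and braids, and Clustered $\mathcal G$-Deletion is approximable within $2tr$.*

*Proof.* A subgraph-minimal graph outside $\mathcal G$ is an obstruction. None of its threads has length $2t+1$ or more, since splicing would then put it in $\mathcal G$. So it has at most $2tr$ edges.

Suppose that $W$ minus the middle link of a chain belongs to $\mathcal G$. By Lemma 2, we may lengthen both halves of the chain at will. Once they are long enough, every connected subgraph with at most $2tr$ edges that uses the middle link has a translate avoiding it. Hence the lengthened $W$ belongs to $\mathcal G$, and so does $W$.

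For the algorithm, list the minimal subgraphs $F\notin\mathcal G$ of $G$. Minimize (2) over $x,y\ge0$, subject to $\sum_{j\in E(F)}x_j\ge1$ for each such $F$ and $x_j\le y_k$ for $S_j\in\mathcal F_k$. Select the edges with $x_j\ge1/(2tr)$. This is feasible and costs at most $2tr$ times the linear optimum. $\square$

The next reduction adapts the chains of two-label links used for labeled cuts [16].

**Theorem 4.** *The lower bounds in cases 2 and 3 of Theorem 1 hold, even when all $c_j$ are zero.*

*Proof.* Fix a graph and a chain violating Definition 2. Let $W_d$ be obtained by giving the chain length $2t+d$, and call its $d$ middle links *central*. By Lemma 2, $W_d\notin\mathcal G$ for all $d\ge0$, and deleting the edges of any one central link gives a graph of $\mathcal G$.

Our instances are disjoint unions of graphs $W_d$. All edges outside central links form one cluster, whose fixed cost exceeds the sum of the other fixed costs. We may assume that no solution uses this cluster.

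*Paths.* Take an unweighted Set Covering instance. For an element lying in $d$ sets, create a copy of $W_d$ whose central edges correspond to these sets. The edges corresponding to the same set form a cluster of fixed cost one. The feasible choices of clusters are exactly the set covers. The claim follows because Set Covering is $\mathbf{NP}$-hard to approximate within $(1-\alpha)\ln N$ for every $\alpha>0$, where $N$ is the instance size [7, Corollary 1.5].

*Necklaces and braids.* Divide each link into two *halves*. For a necklace, these are the two paths between the layers. For a braid, they are the two perfect matchings. If every central link keeps one half intact, contracting these halves shows that $W_0$ is a minor of what remains. Thus a solution must delete an edge from both halves of some central link. Conversely, deleting both halves entirely suffices.

A Label Cover instance consists of a bipartite graph with edge set $E$, an alphabet, and a nonempty relation $\Pi_{uv}$ for each $uv\in E$. Its value is the largest fraction of relations satisfied by giving one letter to each vertex.

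For each vertex $u$ and letter $a$, create a cluster $(u,a)$ of fixed cost $\deg(u)$. For each $uv\in E$, create a copy of $W_{|\Pi_{uv}|}$ with one central link for each $(a,b)\in\Pi_{uv}$. Put the halves of this link in the clusters $(u,a)$ and $(v,b)$.

If the value is one, there is a solution of cost $2|E|$. Conversely, a solution of cost $2\rho|E|$ gives lists of letters $\Lambda_u$ such that $\Lambda_u\times\Lambda_v$ meets $\Pi_{uv}$ for every edge. The mean of $|\Lambda_u|+|\Lambda_v|$ over the edges is at most $2\rho$. Drawing letters uniformly from the lists satisfies an expected fraction at least
$$\mathbb E_{uv}\frac1{|\Lambda_u||\Lambda_v|}\ \ge\ \mathbb E_{uv}\frac4{(|\Lambda_u|+|\Lambda_v|)^2}\ \ge\ \frac1{\rho^2},$$
by convexity. So ratio $\rho$ distinguishes value one from value below $\rho^{-2}$.

For instances of size $N$, distinguishing value one from value at most $(\log N)^{-c}$ is $\mathbf{NP}$-hard for every fixed $c>0$ [7, Corollary 1.4]. For the threshold $2^{-\log^{1-\epsilon}N}$, a polynomial algorithm would give $\mathbf{NP}\subseteq\mathbf{DTIME}(n^{\mathrm{polylog}\,n})$ [3, 11]. Our reduction is polynomial, so both bounds follow. $\square$

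Let $Y$ be formed from three copies of $N_t$ by identifying one end layer of each.

**Lemma 5.** *If $\mathcal G$ splices necklaces, then $Y\notin\mathcal G$.*

*Proof.* Replace each edge of a cubic graph by $N_{2t+1}$. Deleting all middle links leaves copies of $Y$ and isolated vertices. If $Y\in\mathcal G$, we can restore the links one at a time without leaving $\mathcal G$. Then $\mathcal G$ contains all minors of cubic graphs, that is, all graphs. $\square$

It remains to give the logarithmic algorithm. There may be exponentially many obstructions, and we do not separate (3) exactly. Instead, we cover an edge in each of polynomially many suitable paths. Section 3 shows how to find a violated constraint when this process gets stuck.

## 3 Finding an obstruction of small weight

In this section, $\mathcal G$ splices necklaces and braids. "Disjoint" means vertex-disjoint. An *ear* of a subgraph $P$ is a path with two distinct ends in $P$ and with no other vertex and no edge in $P$. When $P$ is a path, the *base* of the ear is the subpath of $P$ between its ends.

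**Lemma 6.** *Each of the following has an $N_d$ minor:*

- *(a) a path with $d$ disjoint ears whose bases are disjoint;*
- *(b) two disjoint paths with $4d^2$ disjoint ears of their union, each joining one path to the other;*
- *(c) a path with sufficiently many disjoint ears, in terms of $d$.*

*Proof.* In (a), contract each ear and its base to a triangle, and contract the parts of the path between the bases.

In (b), the Erdős–Szekeres theorem gives $2d$ ears whose ends occur in the same or in opposite orders on the two paths. Pair consecutive ones and join each pair along the second path. This gives (a).

In (c), Ramsey's theorem gives $4d^2$ ears whose bases are pairwise disjoint or pairwise intersecting. The first case gives (a). In the second, all left ends precede all right ends, so deleting one edge of the path gives (b). $\square$

Fix the constants
$$\ell=48t^2+4,\qquad \beta=3r+8,\qquad s=125\cdot15(6t+1),\qquad \mu=2s(3\beta+r).$$
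By Lemma 6(c), we can also fix $\tau$ such that a path together with any $\tau-4$ disjoint ears contains $10\ell$ disjoint connected subgraphs, each with an $N_{2t}$ minor.

Fix $x,y\ge0$ and $\eta>0$. We call $w(F)$, as defined in (1), the *weight* of $F$. We only use that it is monotone and subadditive in $E(F)$.

**Definition 3.** *A* linkage *is a sequence of one to six disjoint oriented paths of $G$, each of weight at most $\mu\eta$, of which the first has weight at least $\eta$. Two linkages are* rivals *if they have the same sequence of ends and the intersection of their first paths has at least $2\tau$ components.*

If $P$ and $Q$ are the first paths of rivals, then $Q$ contains $\tau$ disjoint ears of $P$. Indeed, take every second subpath of $Q$ between consecutive components of $P\cap Q$.

**Theorem 7.** *There is a constant $\kappa$, depending only on $\mathcal G$, with the following property. Let $M\subseteq G$ be an obstruction whose edges each have weight below $\eta$. Suppose that a rival in $G$ has been chosen for every linkage contained in $M$. Call* atoms *the paths of these rivals and the paths of $M$ of weight at most $\mu\eta$. Then some union of at most $\kappa$ atoms is outside $\mathcal G$.*

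*Proof.* Let $\Gamma$ be the union of all atoms. It is connected and contains $M$. Call a subgraph of $\Gamma$ *small* if it is contained in a union of $O(1)$ atoms. The proof uses finitely many such bounds, each depending only on $\mathcal G$, and $\kappa$ is the largest. The constants fixed above do not depend on these bounds.

Suppose that all small subgraphs belong to $\mathcal G$. We shall arrange $\Gamma$ around a circle, find chains all along $M$, and cut them to reach a contradiction. We repeatedly use the following fact.

> **(T)** There do not exist three disjoint small connected subgraphs, each with an $N_{2t}$ minor, and a vertex joined to each of them by a small path avoiding the other two.

To see this, stop each path when it first reaches its subgraph. Extend the branch sets of the necklace minor to cover that subgraph. Contracting a half of the necklace that contains the arrival vertex leaves an $N_t$ minor with this vertex at one end. Contracting the three paths then gives $Y$ as a minor of a small graph, contrary to Lemma 5.

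**Step 1: positions.** Cut each thread greedily into consecutive edge-disjoint *segments*, of weight in $[\eta,2\eta)$, and at most one *remainder*, of weight below $\eta$. Segments and remainders are called *pieces*, and they are atoms. There is at least one segment, since otherwise $M$ is small.

A *knot* is a connected subgraph of a union of two atoms that has an $N_{2t}$ minor. Choose a family $\mathcal D$ of disjoint knots of maximum cardinality $g$. A segment $I$ is itself a linkage; let $Q$ be its rival. By the choice of $\tau$, we have $g\ge10\ell$. Moreover, $I\cup Q$ is a knot, so it meets a member of $\mathcal D$.

From any vertex $v$ of $\Gamma$, we can reach $M$ along an atom, then a segment $I$ along remainders, and then a member of $\mathcal D$ within $I\cup Q$. Stop at the first member of $\mathcal D$ encountered, and assign $v$ to it. This gives a small path, the *tether* of $v$, which meets no other member of $\mathcal D$.

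Call two members of $\mathcal D$ adjacent if an edge of $\Gamma$ joins vertices assigned to them. Adjacent members are joined by a small path avoiding all other members. If a member had three neighbours, any of its vertices would violate (T). The adjacency graph is connected, so it is a path or a cycle.

Number its members $D_1,\dots,D_g$ in order. A vertex assigned to $D_i$ has *position* $i$. Along an edge of $\Gamma$, the position changes by at most one modulo $g$.

An *arc* $[a,b]$ is a cyclic interval of positions that omits at least one position. A subgraph *lies in* an arc if the positions of all its vertices do. A path *traverses* $[a,b]$ if it lies in $[a,b]$ and its ends have positions $a$ and $b$. It *spans* $[a,b]$ if some subpath traverses $[a,b]$.

**Step 2: at most two disjoint small paths span a long arc.**

*Claim 1. A small path spanning $[i-1,i+1]$ meets $D_i$.*

Take a minimal traversing subpath and an inner vertex $v$ of it. The position of $v$ is $i$. Suppose the subpath avoids $D_i$. Its two parts, continued by the tethers of its ends, join $v$ to $D_{i-1}$ and $D_{i+1}$. Together with the tether of $v$, they violate (T). This proves the claim.

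An *$(a,b)$-passage* is a small path lying in $[a,b]$ that joins $D_a$ to $D_b$ and has no other vertex in these knots. By Claim 1, a small path spanning $[a-1,b+1]$ contains an $(a,b)$-passage. Also by Claim 1, a passage meets every $D_i$ with $i$ strictly between $a$ and $b$.

*Claim 2. Let $Z$ be small and connected, with an $N_{2t}$ minor. Suppose $Z$ avoids $D_a\cup D_b$ and has a vertex $u$ whose position $i$ is strictly between $a$ and $b$. Then $Z$ meets every $(a,b)$-passage.*

Otherwise, take a passage avoiding $Z$ and a vertex of it in $D_i$. Join this vertex to $D_a$ and $D_b$ along the passage, and to $Z$ through $D_i$ and the tether of $u$. This violates (T).

*Claim 3. No three disjoint small paths span the same arc of at least $\ell$ positions.*

Otherwise, write the arc as $[a-1,b+1]$ and take three disjoint $(a,b)$-passages. There are at least $48t^2$ knots $D_i$ strictly between $D_a$ and $D_b$. Each contains a path joining two of the passages, with no inner vertex on any of the three. Some pair of passages is joined by $16t^2$ of these paths. Let $Z$ consist of these paths and the interiors of the two passages. By Lemma 6(b), $Z$ has an $N_{2t}$ minor. It avoids the third passage, contrary to Claim 2.

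*Claim 4. Suppose that the first path $P$ of a linkage in $M$ lies in $[a,b]$, and that $[a-\ell,b+\ell]$ is an arc. Then the first path of the rival contains $\tau-4$ disjoint ears of $P$ lying in $[a-\ell,b+\ell]$.*

An ear leaving this arc spans $[a-\ell,a]$ or $[b,b+\ell]$. By Claim 3, at most four of the $\tau$ disjoint ears do so.

*Claim 5. No segment lies in an arc of $2\ell+1$ positions, and each position is visited by at most $\beta$ pieces.*

If a segment lay in such an arc, Claim 4 would give $10\ell$ disjoint knots in an arc of $4\ell+1$ positions. They could replace the $4\ell+1$ members of $\mathcal D$ there, contradicting maximality.

Hence a segment visiting position $i$ spans $[i-\ell,i]$ or $[i,i+\ell]$. By Claim 3, at most four disjoint segments visit $i$. There are at most $r$ remainders and at most $2r$ segments containing a node. The other segments split into two families of disjoint segments, by alternating along the threads. This gives the bound $3r+8$.

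**Step 3: blocks and rails.** Scan the positions $1,\dots,g$, closing a *block* as soon as a whole segment lies in it. Any positions left over form a last, incomplete block. By Claim 5, a complete block has more than $2\ell$ positions.

An interval containing no whole segment meets at most $2\beta+r$ pieces, since a segment meeting it visits one of its ends. Therefore every block meets at most $3\beta+r$ pieces.

A block is *good* if it is complete and contains the position of no node. At most $r+1$ blocks are not good. A *run* is an interval of $s$ consecutive good blocks; it is an arc, because it omits the positions of the nodes. Every subgraph of $M$ lying in a run is small and has weight at most $\mu\eta$. Fix a maximal family of disjoint runs.

*Claim 6. Each run contains an interval $J$ of $s/5$ or $s/25$ blocks, traversed by one or two disjoint paths of $M$, called* rails, *that contain every vertex of $M$ in the middle fifth $J^*$ of $J$.*

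Start with the whole run as $J$ and with no rails. Suppose some vertex of $M$ in $J^*$ is on no rail. Follow $M$ from it towards a node, stopping just before an end position of $J$ is reached. This path avoids the rails, because their inner vertices have degree two in $M$. It spans the second or the fourth fifth of $J$. Replace $J$ by that fifth, and take traversing subpaths of the old rails and of the new path.

This step applies at least once, since every good block contains a segment. By Claim 3 it applies at most twice. This proves the claim.

Orient the rails from the first to the last position of $J$. They have the following order property.

> **(O)** If two vertices of a rail lie in blocks separated by another block of $J$, they occur on the rail in the order of their blocks.

Otherwise three disjoint subpaths of the rail would traverse the separating block, contrary to Claim 3.

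**Step 4: beads and crosses.** A *jump* is an ear of the union of the rails that lies in $J^*$ and is a subpath of an atom. By Claim 6, a jump shares only its ends with $M$.

A *bead* is a jump with both ends on one rail. A *cross* is a pair of disjoint jumps between the two rails whose ends occur in opposite orders on the two rails.

*Claim 7. Let $B_{-7},\dots,B_7$ be consecutive blocks of $J^*$. Then a bead or a cross lies in $B_{-6}\cup\dots\cup B_6$.*

A segment lies in $B_0$, and it is part of a rail $R_1$. If this is the only rail, Claim 4 gives an ear of the segment lying in $B_{-1}\cup B_0\cup B_1$. The ear forms a cycle with its base, so it has an edge outside the rail. It therefore contains a jump, which is a bead.

Now suppose there is a second rail $R_2$. Let $R_h[i,j]$ be the subpath of $R_h$ from its first vertex in $B_i$ to its last vertex in $B_j$. Its ends are at the first position of $B_i$ and the last position of $B_j$. By (O), the six paths
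$$R_1[0,0],\quad R_2[-4,4],\quad R_1[-6,-6],\quad R_2[-6,-6],\quad R_1[6,6],\quad R_2[6,6]$$
are disjoint. The first contains the segment, so they form a linkage. Let $Q_1,\dots,Q_6$ be its rival.

We first confine $Q_2$. Associate $Q_1,Q_2$ with $B_0$, then $Q_3,Q_4$ with $B_{-6}$, and $Q_5,Q_6$ with $B_6$. Each of these paths either spans its own block, or goes round the circle the other way and spans both other blocks. For $i\in\{-6,0,6\}$, let $a_i$ count the paths associated with $B_i$ that do not span it. Claim 3 gives
$$2-a_i+\sum_{j\ne i}a_j\le2 .$$
Adding the three inequalities shows that all $a_i$ are zero. So $B_{-6}$ and $B_6$ are each spanned by their own two paths, and $Q_2$ spans neither. Hence $Q_2$ lies in $B_{-6}\cup\dots\cup B_6$.

By (O), $R_1[0,0]$ lies in $B_{-1}\cup B_0\cup B_1$. As in the case of one rail, Claim 4 gives a jump $E_1\subseteq Q_1$ lying in $B_{-2}\cup\dots\cup B_2$. If it is a bead, we are done. Otherwise it joins some $u_1\in R_1$ to some $u_2\in R_2$.

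Call a vertex of $R_h$ *early* if it precedes $u_h$, and *late* if it follows $u_h$. The path $Q_2$ avoids $E_1$. By (O), it starts at an early vertex and ends at a late one. No rail edge joins an early vertex to a late one, so $Q_2$ contains a jump $E_2$ from an early vertex to a late one. Either $E_2$ is a bead, or $E_1,E_2$ form a cross. This proves Claim 7.

Apply Claim 7 to $6t+1$ consecutive groups of fifteen blocks of $J^*$. The resulting beads and crosses are disjoint. By (O), they occur on the rails in the order of their groups.

With one rail, keep $2t+1$ beads. With two rails, fewer than $2t$ of the beads are on each rail. Indeed, $2t$ beads on one rail, with the subpath of that rail between their extreme ends, form a small connected graph lying in $J^*$. It has an $N_{2t}$ minor by Lemma 6(a). Writing $J=[a-1,b+1]$, the other rail contains an $(a,b)$-passage avoiding it, contrary to Claim 2. So with two rails we can keep $2t+1$ crosses.

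**Step 5: cutting the chains.** Let $W$ be the union of $M$ and the beads and crosses kept in all the chosen runs. In each run, contract the rail portions between consecutive beads or crosses. Shorten each bead and its base to a triangle. For each cross, shorten its two jumps and the two rail portions between their ends to single edges.

Each run now carries a necklace or a braid of length $2t+1$, which is a chain in the resulting graph. No edge at a node was contracted, so the image of $M$ is still an obstruction. The resulting graph is thus outside $\mathcal G$. Since $\mathcal G$ splices necklaces and braids, it stays outside $\mathcal G$ as we delete the middle links one after another.

The final graph is a minor of the graph $W'$ obtained from $W$ as follows: in each run, delete the edges of the middle bead or cross and of the rail portions between its ends. Hence some component of $W'$ is outside $\mathcal G$.

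On the other hand, no path of $W'$ traverses the interval $J^*$ of a chosen run. Such a path could use only the rails and the kept jumps of that run. By (O), its ends would be on opposite sides of the deleted part, and these sides are no longer joined by rails or kept jumps.

By maximality of the family of runs, consecutive runs are separated by $O(1)$ blocks. If there is no run, there are $O(1)$ blocks in all. So each component of $W'$ meets $O(1)$ blocks, and is contained in $O(1)$ pieces and jumps. It is therefore small and belongs to $\mathcal G$, a contradiction. $\square$

## 4 Approximation of Clustered $\mathcal G$-Covering

Our subroutine is the greedy algorithm for Clustered-SCP, analysed against a fractional point. It uses [2, Theorem 5]: within one cluster, the minimum ratio of cost, including the fixed cost, to the number of covered elements is approximable within $(1+\epsilon)e/(e-1)$, hence within $2$. (Sets of cost zero are handled by also trying the budget zero.)

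We say that $\mathcal S'$ *hits* a subgraph if it covers at least one of its edges.

**Lemma 8.** *Let $x,y\ge0$ have cost (2) at most $z$. Let $\mathcal A$ be an explicit family of subgraphs of weight at least $\eta$. In polynomial time, one can find a collection that hits all of $\mathcal A$ and has value at most $4zH(|\mathcal A|)/\eta$, where $H(q)=\sum_{i=1}^q1/i$.*

*Proof.* Let $U\subseteq\mathcal A$ be the members not yet hit. For each cluster with $y_k>0$, draw a subcollection $\mathcal R_k$ by taking each $S_j\in\mathcal F_k$ independently with probability $\min(1,x_j/y_k)$. Let $h_k$ count the members of $U$ that it hits. The inequality $1-e^{-u}\ge\frac12\min(1,u)$ gives
$$\sum_k y_k\,\mathbb E[h_k]\ge\frac12\sum_{F\in U}w(F)\ge\frac{\eta|U|}2,\qquad\text{while}\qquad \sum_k y_k\,\mathbb E[\bar c(\mathcal R_k)]\le z .$$
So some subcollection of some cluster has ratio at most $2z/(\eta|U|)$. We find one of at most twice that ratio, select it, and repeat. Charging each selection equally to the newly hit members gives the bound. $\square$

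Put $\eta=1/(2\mu\kappa)$. Given $(x,y)$, the following procedure returns a feasible solution or a violated constraint (3). This is the round-or-cut scheme of [5], with a list grown as in implicit hitting set algorithms [6].

> **Begin** / Algorithm COVER-OR-CUT /
>
> $\mathcal L\leftarrow\emptyset$ (a list of linkages)
>
> **Repeat**
>
> 1. Let $\mathcal A$ consist of the edges of weight at least $\eta$ and the first paths of the members of $\mathcal L$. Compute a new collection $\mathcal S'$ hitting $\mathcal A$, by Lemma 8.
> 2. If the uncovered edges form a graph of $\mathcal G$, **return** $\mathcal S'$.
> 3. Find an obstruction $M$ among the uncovered edges.
> 4. If some linkage in $M$ has no rival in $\mathcal L$, add it to $\mathcal L$. Otherwise, choose rivals from $\mathcal L$ and **return** a union $F\notin\mathcal G$ of at most $\kappa$ atoms.
>
> **End**

**Theorem 9.** *If $\mathcal G$ splices necklaces and braids, then Clustered $\mathcal G$-Covering is approximable within $O(\log n)$.*

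*Proof.* We first bound $|\mathcal L|$. The argument extends the observation that unique shortest paths have VC-dimension at most two [1].

The first paths of the members of $\mathcal L$ have distinct edge sets, because a new one is uncovered while all earlier ones are hit. Consider the members with a given sequence of ends. No two of them are rivals. Suppose there are more than $(n+1)^{4\tau}$ of them. By Sauer's lemma [14], there is then a set $X$ of $4\tau$ edges such that every subset of $X$ is the intersection of $X$ with one of their first paths.

One such path $P$ contains all of $X$. Another, $Q$, contains exactly every second edge of $X$ in the order along $P$. Then $P\cap Q$ has at least $2\tau$ components, so the two linkages are rivals, a contradiction. There are $O(n^{12})$ sequences of ends, so $|\mathcal L|=n^{O(1)}$.

Each iteration takes polynomial time. Membership in $\mathcal G$ is polynomial [12, 13], and $M$ is found by deleting edges and isolated vertices until the graph is minimal outside $\mathcal G$. As $M$ has at most $r$ threads, it contains $O(n^2)$ paths. So its linkages, the atoms, and all unions of at most $\kappa$ atoms can be enumerated.

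Every edge of $M$ has weight below $\eta$, by step 1. Theorem 7 therefore provides the union $F$ required in step 4, and
$$w(F)\le\kappa\mu\eta=\tfrac12 .$$
Choosing the smaller term in each minimum of (1) turns this into a violated linear inequality with $0/1$ coefficients that is implied by (3). If instead the procedure returns $\mathcal S'$, and $(x,y)$ has cost at most $z$, then $\bar c(\mathcal S')=O(z\log n)$ by Lemma 8.

For $z=0,1,2,4,\dots$, run the ellipsoid method [9] on the polytope of points in $[0,1]^{m+K}$ that satisfy (3) and have cost at most $z$. At each query point, check the box and the cost bound, and then call COVER-OR-CUT. After polynomially many queries, either a solution has been returned or the polytope has been shown to be empty. The polytope is nonempty once $z$ reaches the optimum. So the first solution is returned with $z$ at most twice the optimum. $\square$

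Theorem 1 follows from Proposition 3 and Theorems 4 and 9. For familiar classes, the criterion is easy to apply.

**Corollary 10.** *If $\mathcal G$ omits some necklace, then Clustered $\mathcal G$-Covering is approximable within $O(\log n)$. If $\mathcal G$ contains all cacti, then case 3 of Theorem 1 holds.*

*Proof.* Long braids have long necklace minors. So if $\mathcal G$ omits a necklace, Lemma 2 shows that no graph of $\mathcal G$ has a necklace or braid of length $t$ as a chain. Both splicing conditions then hold vacuously. The second statement follows from Lemma 5, since $Y$ is a cactus. $\square$

The minor-closed classes omitting a necklace are those of bounded bridge-depth [4]. They include forests, pseudoforests, linear forests, graphs of pathwidth at most one, and graphs whose components have bounded feedback vertex number. Cacti, outerplanar graphs, planar graphs and graphs of treewidth at most $c$, for $c\ge2$, all fall in case 3.

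Omitting a necklace is not necessary for case 2. Let $T_0$ be the tree with three legs of length two at a centre $u$. Obtain $T$ by attaching a leaf to a neighbour $v$ of $u$, and let $\mathcal G$ be the class of $T$-minor-free graphs. Its minimal obstructions arise from $T$ by subdividing $uv$, so it does not splice paths. It contains all necklaces, since they contain no $T_0$. It splices braids vacuously, since long braids contain $T$.

This class also splices necklaces. In an obstruction, $u$ cannot lie deep inside a necklace. So if a minimal obstruction uses the middle link, its $u$–$v$ path first runs through many layers. Stopping this path a few layers before the middle link, with the next triangle supplying the two leaves, gives an obstruction avoiding that link.

## 5 Conclusion

For every proper class closed under minors and disjoint unions, we have determined whether Clustered-SCP keeps a logarithmic ratio when a graph of the class may be left uncovered. Unless $\mathbf P=\mathbf{NP}$, it does so exactly when the class splices necklaces and braids. Otherwise no polylogarithmic ratio is possible, even when every set is a single edge.

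The algorithm applies in particular to labeled weighted vertex deletion. The lower bounds also transfer to that problem when $\mathcal G$ is closed under subdividing edges: subdivide every edge, give the new vertex the cluster of the edge, and make the old vertices prohibitively expensive. We leave open the full classification for vertex deletion, and the case of classes that are not closed under disjoint unions.
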